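# A Short Proof that Penalties Incentivize Honesty among Competitors in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitors who train a model together can profit from corrupting the gradients they share. Dorner, Konstantinov, Pashaliev and Vechev (2023) proved that budget-balanced quadratic penalties keep rational players nearly honest in strongly convex SGD, whatever their opponents do, so that training converges at a rate comparable to full cooperation. In this work, we give a short, self-contained proof of their theorem under the same assumptions. We measure the distance between two SGD runs in units of the current step size. A single telescoping inequality for this quantity yields both the incentive guarantee and the convergence rate, replacing two separate recursions and two versions of Chung's lemma. The argument also gives a stronger result: over $T$ rounds, the penalties can be smaller by a factor of more than $2\sqrt T$.

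## 1 Introduction

Federated learning lets several parties benefit from each other's data by exchanging gradients. When the parties are competitors, each of them may prefer to send noisy gradients and damage the others' models. Dorner et al. (2023) model this as a game. They propose to charge each player for the squared distance between their message and the average message, and to share the proceeds among the other players.

Their main result on optimization, Theorem 6.1, shows that this mechanism works for multi-round SGD with arbitrary Lipschitz utilities. Best responses add little noise, equally honest players pay nothing in expectation, and $N$ players reach error $O(1/(NT))+O(1/T^2)$ after $T$ rounds.

The original proof treats incentives and convergence separately. It derives one recursion for the distance between two trajectories and solves it by proving a non-asymptotic variant of a lemma of Chung (1954). It derives a second recursion for the distance to the optimum and solves it by citing the asymptotic lemma. Along the way, the game is analyzed in four stages, which successively add redistribution, decaying step sizes and general utilities to a basic version.

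**Contributions** We prove the full theorem from one comparison inequality and one variance identity, each established in a few lines. The inequality says that the mean squared distance between two runs, divided by the squared step size, grows only by the noise newly injected between them. It applies to everything the theorem mentions, because the server's model, each player's privately corrected model and the optimum itself are all endpoints of runs. No recursion has to be solved, and we use no result beyond textbook facts on convexity and conditional expectation.

The same argument improves the bound on best responses from order $1/\sqrt T$ to order $1/T$ and makes the convergence bound explicit for every $T$. As a supplement, we give short proofs of the error formula and the side-payment theorem of Dorner et al. for mean estimation.

## 2 Related work

**Incentives against gradient manipulation** The game, the mechanism and the theorem are due to Dorner et al. (2023), who build on peer prediction (Miller et al., 2005). We keep three of their ideas: comparing a strategy with the one that is honest in a single round, expanding the squared distance between coupled trajectories, and letting redistribution cancel the common gradient variance.

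Chakarov et al. (2024) study heterogeneous clients under a different payment rule, with penalty weights built from products of per-round factors. Chen and Wang (2026) design payments for decentralized SGD. Both allow further manipulations, but define incentive compatibility against truthful opponents. In contrast, the theorem considered here constrains best responses to all strategies of the opponents. We know of no earlier proof of it other than the original one.

**Stability and convergence of SGD** Coupling two SGD runs through shared randomness is standard in stability analysis (Hardt et al., 2016), and viewing a fixed point as a second trajectory is standard for contractions. Telescoping with quadratic weights was used to prove convergence by Lacoste-Julien et al. (2012) and by Gower et al. (2019, Theorem 3.2), and we borrow it from them. Our observation is that the hypotheses of Dorner et al. allow the same weights for a pair of strategic trajectories, so that one estimate serves both halves of the theorem.

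## 3 Competitive federated optimization

In this section, we recall the game from Section 6 of Dorner et al. (2023).

**Formal setup** There are $N\ge3$ players and $T$ rounds. The loss $f:\mathbb R^d\to\mathbb R$ is differentiable, and its global minimizer $\theta^*$ lies in a closed convex set $W$ with Euclidean projection $\Pi_W$. In round $t$, player $i$ uses a fresh independent sample to compute a stochastic gradient $\nabla f(\theta)+e^i_t(\theta)$. For each fixed $\theta$, the error has mean zero and a variance $V(\theta)=\mathbb E\|e_t^i(\theta)\|^2$ that is common to all players. Both $N\ge3$ and the common variance are also required in the original. A bar denotes an average over players.

**Players' strategies** Player $i$ selects noise levels $\alpha^i_1,\dots,\alpha^i_T\ge0$ before training. Starting from a fixed $\theta_1\in W$, the messages and the server's models are

$$
m^i_t=\nabla f(\theta_t)+e^i_t(\theta_t)+\alpha^i_t\xi^i_t,
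\qquad
\theta_{t+1}=\Pi_W(\theta_t-\gamma_t\bar m_t).
$$

Here $\mathbb E\xi^i_t=0$ and $\mathbb E\|\xi^i_t\|^2=1$, and all the random functions $e^i_t$ and vectors $\xi^i_t$ are mutually independent. At the end, each player $j$ removes their own last-round noise and keeps

$$
\theta^j_{T+1}=\Pi_W\Big(\theta_T-\gamma_T\big(\bar m_T-\tfrac1N\alpha^j_T\xi^j_T\big)\Big).
\tag{1}
$$

**Players' rewards** For vectors $y^1,\dots,y^N$, define the redistributed penalty

$$
p^i(y)=\|y^i-\bar y\|^2-\frac1{N-1}\sum_{k\ne i}\|y^k-\bar y\|^2 .
$$

These penalties sum to zero over the players, and they do not change when all $y^k$ are shifted by the same vector. Given a utility $U^i:\mathbb R^N\to\mathbb R$ and weights $C_t>0$, player $i$ maximizes the expectation of

$$
U^i\big(f(\theta^1_{T+1}),\dots,f(\theta^N_{T+1})\big)-\sum_{t=1}^T C_t\,p^i(m_t),
\qquad m_t=(m_t^1,\dots,m_t^N).
$$

## 4 Incentivizing honesty in stochastic gradient descent

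We now state the result, with the sharper bounds that our proof provides.

**Theorem 4.1.** *Let $f$ be $m$-strongly convex on $\mathbb R^d$, and $B$-smooth and $L$-Lipschitz on $W$. Let every $e^i_t$ be $B'$-Lipschitz almost surely, and let every $U^i$ be $L_U$-Lipschitz for the $\ell_1$ norm. Suppose that for some $M,M_V\ge0$ and all $t$,*

$$
V(\theta_t)\le M+M_V\|\nabla f(\theta_t)\|^2 .
$$

*Use the step sizes $\gamma_t=\frac4{m(\eta+t)}$, where*

$$
\eta>\max\Big\{\frac{32(B^2+B'^2)}{13m^2},\ \frac{4B^2(M_V/N+1)}{m^2}-1,\ 1\Big\}.
\tag{2}
$$

*Then the following statements hold.*

*(a) If $\alpha^i_t=\alpha^j_t$ for all $i,j,t$, every player's expected penalty is zero.*

*(b) Whatever strategies the other players use, every best response of player $i$ satisfies*

$$
\alpha^i_t\le\frac{4LL_UN}{C_t(N-2)\,m\,(T+\eta)}\qquad\text{for all }t.
\tag{3}
$$

*(c) Let $\epsilon>0$ and $C_t\ge\frac{4LL_UN}{\epsilon(N-2)m(T+\eta)}$ for all $t$. Then rational players choose $\alpha^i_t\le\epsilon$, and*

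$$
\mathbb E f(\theta_{T+1})-f(\theta^*)\le
\frac{8B(M+\epsilon^2)}{m^2N(T+\eta)}+\frac{B\eta^2\|\theta_1-\theta^*\|^2}{2(T+\eta)^2}.
\tag{4}
$$

Intuitively, noise of level $a$ in round $t$ displaces the model by at most $\gamma_ta/N$ in root mean square. Later rounds shrink this displacement at least as fast as the step size decays, so at most $\gamma_Ta/N$ remains at the end. The gain from cheating is therefore at most linear in $a$, while the penalty is quadratic. The complete proof is in Appendix A.

**Comparison with the original statement** Theorem 6.1 of Dorner et al. has the same hypotheses, with $\eta$ also required to be an integer. In (3) and in the threshold for $C_t$, it has $8/\sqrt{T+\eta}$ in place of our $4/(T+\eta)$. Its rate is $O\big(\frac{1+M+\epsilon^2}{NT}\big)+O\big(\frac1{T^2}\big)$, which follows from (4). Theorem 4.1 thus implies each of its claims, and allows penalties smaller by a factor of $2\sqrt{T+\eta}$.

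Their appendix also treats constant step sizes, and obtains the asymptotic leading constant $8/3$ where (4) has $8$. Neither is part of their theorem, and we do not reprove them.

## 5 Conclusion

In this paper, we showed that honesty and convergence in competitive SGD follow from the same comparison of two runs. Comparing a run with a more honest one bounds the gain from manipulation, and comparing it with the optimum bounds the error. This shortens the analysis of Dorner et al. (2023) and shows that their mechanism works with smaller payments.

## A Proofs on stochastic gradient descent

**Outlook** Lemma A.1 compares two runs of SGD, and Lemma A.2 computes expected penalties. We then deduce the three parts of Theorem 4.1 in order.

**Definitions** We use $m$-strong convexity and $B$-smoothness in the form

$$
\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge m\|x-x'\|^2,
\qquad
\|\nabla f(x)-\nabla f(x')\|\le B\|x-x'\|
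\tag{5}
$$

for $x,x'\in W$. The set $W$ is bounded, since $f$ is both Lipschitz and strongly convex on it. Hence all expectations below are finite for fixed noise levels.

Let $\mathcal F_t$ be generated by the randomness of the rounds before $t$. A *run with noise* $(z_t)$ is a sequence with a deterministic start $x_1\in W$ and

$$
x_{t+1}=\Pi_W\big(x_t-\gamma_t(\nabla f(x_t)+z_t)\big),
$$

where $z_t$ is square integrable, $\mathcal F_{t+1}$-measurable and satisfies $\mathbb E[z_t\mid\mathcal F_t]=0$. There are three examples:

- For every profile $\alpha$, the server's trajectory is a run with noise $\frac1N\sum_k\big(e^k_t(\theta_t)+\alpha^k_t\xi^k_t\big)$.
- By (1), player $j$'s model is the endpoint of the server's run for the profile in which $\alpha^j_T$ is replaced by $0$.
- Since $\nabla f(\theta^*)=0$, the constant sequence $\theta^*$ is a run with noise $0$.

Finally, set

$$
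h_t=\frac1{\gamma_t}=\frac{m(\eta+t)}4\quad(t\ge0),
\qquad
\kappa=\frac{\max\{B'^2,\ M_VB^2\}}N .
$$

For $t\ge1$, condition (2) gives $B^2+M_VB^2/N\le mh_t$ and $B^2+B'^2\le2mh_t$. Averaging these two inequalities gives $B^2+B'^2/2\le\frac32mh_t$. Whichever term attains the maximum in $\kappa$, we therefore have

$$
B^2+\kappa\le\tfrac32\,mh_t .
\tag{6}
$$

**Lemma A.1.** *Let $(x_t)$ and $(x'_t)$ be runs with noises $(z_t)$ and $(z'_t)$, and write $D_t=\mathbb E\|x_t-x'_t\|^2$. If $\mathbb E\|z_t-z'_t\|^2\le\kappa D_t+w_t$ for $1\le t\le T$, then*

$$
h_T^2D_{T+1}\le h_0^2D_1+\sum_{t=1}^Tw_t .
$$

*Proof.* The projection is $1$-Lipschitz, and $z_t-z'_t$ has mean zero given $\mathcal F_t$. Using these two facts, then (5) and the hypothesis, and then (6), we obtain

$$
\begin{aligned}
h_t^2D_{t+1}
&\le\mathbb E\big\|h_t(x_t-x'_t)-\big(\nabla f(x_t)-\nabla f(x'_t)\big)\big\|^2+\mathbb E\|z_t-z'_t\|^2\\
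&\le(h_t^2-2mh_t+B^2+\kappa)D_t+w_t\\
&\le\big(h_t-\tfrac m4\big)^2D_t+w_t\;=\;h_{t-1}^2D_t+w_t .
\end{aligned}
$$

Summing over $t$ proves the claim. ∎

**Lemma A.2.** *Let $y^1,\dots,y^N$ be random vectors with $v_k=\mathbb E\|y^k\|^2<\infty$ and $\mathbb E\langle y^k,y^l\rangle=0$ for $k\ne l$. Then*

$$
\mathbb E\,p^i(y)=\frac{N-2}N\Big(v_i-\frac1{N-1}\sum_{k\ne i}v_k\Big).
$$

*Proof.* Since $\mathbb E\langle y^k,\bar y\rangle=v_k/N$, we have $\mathbb E\|y^k-\bar y\|^2=(1-\frac2N)v_k+\mathbb E\|\bar y\|^2$. The last term is the same for all $k$ and cancels in $p^i$. ∎

**Proof of Theorem 4.1.**

*(a) Penalties.* Given $\mathcal F_t$, the vectors $y^k=m^k_t-\nabla f(\theta_t)$ are independent and centered. Lemma A.2 applies with $v_k=\mathbb EV(\theta_t)+(\alpha^k_t)^2$ and yields, for every profile,

$$
\mathbb E\,p^i(m_t)=\frac{N-2}N\Big((\alpha^i_t)^2-\frac1{N-1}\sum_{k\ne i}(\alpha^k_t)^2\Big).
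\tag{7}
$$

This vanishes when the players' noise levels agree.

*(b) Best responses.* Fix any profile and a round $\tau$. Let player $i$ replace $a=\alpha^i_\tau$ by $0$, and keep all other noise levels and all $e^k_t,\xi^k_t$ unchanged. By (7), this lowers the player's expected total penalty by exactly $C_\tau\frac{N-2}Na^2$.

Now consider the final model of any player $j$ before and after the change. If $(j,T)=(i,\tau)$, the two models coincide by (1). Otherwise they are the endpoints of two runs $(x_t),(x'_t)$ that start at $\theta_1$ and have

$$
z_t-z'_t=\frac1N\sum_k\big(e^k_t(x_t)-e^k_t(x'_t)\big)+\mathbf 1_{\{t=\tau\}}\frac aN\,\xi^i_t .
$$

Given $\mathcal F_t$, the summands are independent and centered, so

$$
\mathbb E\|z_t-z'_t\|^2\le\frac{B'^2}ND_t+\mathbf 1_{\{t=\tau\}}\frac{a^2}{N^2}.
$$

Lemma A.1 gives $\mathbb E\|x_{T+1}-x'_{T+1}\|\le\sqrt{D_{T+1}}\le\gamma_Ta/N$. Summing over the $N$ models and using that $f$ and $U^i$ are Lipschitz, the expected utility of player $i$ changes by at most $LL_U\gamma_Ta$. The change therefore raises the player's expected reward by at least

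$$
C_\tau\frac{N-2}Na^2-LL_U\gamma_Ta .
$$

This is positive whenever $a>\frac{LL_UN\gamma_T}{C_\tau(N-2)}$, which is the bound in (3). The margin does not depend on the opponents' strategies, so a strategy violating (3) is strictly dominated. In particular, it also has probability zero in any best response in mixed strategies.

*(c) Convergence.* By (b), rational players choose $\alpha^k_t\le\epsilon$. If their strategies are mixed, we condition on the chosen levels. Compare the server's run with the constant run $\theta^*$, so that $D_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $z'_t=0$. By independence and $\|\nabla f(\theta_t)\|\le B\|\theta_t-\theta^*\|$,

$$
\mathbb E\|z_t\|^2\le\frac{\mathbb EV(\theta_t)+\epsilon^2}N\le\frac{M_VB^2}ND_t+\frac{M+\epsilon^2}N .
$$

Lemma A.1 now gives

$$
D_{T+1}\le\frac{\eta^2\|\theta_1-\theta^*\|^2}{(T+\eta)^2}+\frac{16\,T\,(M+\epsilon^2)}{m^2N(T+\eta)^2}.
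$$

Smoothness on the convex set $W$ implies $f(\theta)-f(\theta^*)\le\frac B2\|\theta-\theta^*\|^2$ for $\theta\in W$, and (4) follows. ∎

## B Additional results on mean estimation

This section is not needed for Theorem 4.1. It shows that orthogonality also gives short proofs of Theorems 4.1 and 5.1 of Dorner et al. (2023).

In their single-round game, the players hold independent sample means $\bar x^i=\mu+r^i$, where $\mathbb Er^i=0$ and $\mathbb E\|r^i\|^2=s^2>0$. In their notation, $s^2=\sigma^2/n+\sigma_\star^2$. Player $i$ sends $m^i=\bar x^i+\delta^i$, where $\delta^i=\alpha^i\xi^i+b^i$. Here $\alpha^i$ and $b^i$ are square integrable, depend only on the player's own data and randomness, and satisfy $\mathbb E\langle r^i,b^i\rangle=0$. Each $\xi^i$ is centered, has $\mathbb E\|\xi^i\|^2=1$ and is independent of the data, the attack parameters and the other $\xi^j$. The player also selects $\beta^i\in[0,1]$, and has estimate and reward

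$$
\theta^i=(1-\beta^i)\Big(\bar m-\frac{\delta^i}N\Big)+\beta^i\bar x^i,
\qquad
\frac{\sum_{j\ne i}\|\theta^j-\mu\|^2}{N-1}-\lambda_i\|\theta^i-\mu\|^2-Cp^i(m^1,\dots,m^N),
$$

where $\lambda_i>0$. Honesty means $\alpha^i=0$, $b^i=0$ and $\beta^i=0$.

**Proposition B.1.** *For $N\ge2$ and every profile,*

$$
\mathbb E\|\theta^i-\mu\|^2=\frac{s^2}N+(\beta^i)^2\frac{N-1}Ns^2+\frac{(1-\beta^i)^2}{N^2}\Big(\sum_{j\ne i}\mathbb E(\alpha^j)^2+\mathbb E\Big\|\sum_{j\ne i}b^j\Big\|^2\Big).
\tag{8}
$$

*If $N\ge3$ and $C>\frac1{(N-1)^2-1}$, honesty is a Nash equilibrium with zero expected penalties. It maximizes the total expected reward if all $\lambda_i\ge1$. Player $i$ prefers joining the honest players to learning alone if $\lambda_i>\frac1{(N-1)^2}$.*

Equation (8) is their error formula with the terms regrouped. Their participation condition is the more restrictive $\lambda_i>N/(N-1)^2$.

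*Proof.* Write

$$
\theta^i-\mu=\bar r+\beta^i(r^i-\bar r)+\frac{1-\beta^i}N\Big(\sum_{j\ne i}\alpha^j\xi^j+\sum_{j\ne i}b^j\Big).
$$

By the assumptions, the vectors $\bar r$, $r^i-\bar r$, $\sum_{j\ne i}b^j$ and the individual $\alpha^j\xi^j$ are pairwise orthogonal in $L^2$. This gives (8).

Suppose only player $i$ deviates from honesty, and let $q=\mathbb E\|\delta^i\|^2$. By (8), each opponent's error rises by $q/N^2$ and the player's own error does not fall. By Lemma A.2 with $y^k=m^k-\mu$, the player's expected penalty is $C\frac{N-2}Nq$. This is zero under honesty, and it is at least $q/N^2$ because $CN(N-2)>1$. So no deviation is profitable.

The total expected reward is $\sum_i(1-\lambda_i)\mathbb E\|\theta^i-\mu\|^2$, and honesty minimizes every error in (8), which proves the claim for $\lambda_i\ge1$. Finally, joining yields $(1-\lambda_i)s^2/N$, while learning alone yields $s^2/(N-1)-\lambda_is^2$. The difference is $\frac{N-1}Ns^2\big(\lambda_i-\frac1{(N-1)^2}\big)$. ∎
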